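\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}_{n_0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\mathcal{E}}

\title{Order and Chaos at Finite Width:\\ the Normalized NTK at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized Neural Tangent Kernel (NTK) of an infinitely wide fully-connected
network has two large-depth regimes: \emph{order}, in which it becomes constant,
and \emph{chaos}, in which it becomes a Kronecker delta. We prove a dichotomy of
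this kind for the random NTK of a network of finite width $n$ at initialization,
for a class of nonlinearities containing tanh, erf, the sigmoid, softplus and ELU.
For each $n\geq3$ the regime is decided by a Lyapunov exponent. When it is negative,
the normalized NTK tends to $1$, and we identify the exact exponential rate. When
it is positive, the absolute value of each off-diagonal entry converges almost
surely to a limit strictly between $0$ and $1$. Away from the edge of chaos, we show
that the normalized NTK is within $Cn^{-1/2}$ of its infinite-width value, with $C$
independent of the depth, so that the width and depth limits commute. On the edge
of chaos this bound is false. In the chaotic regime we obtain Gaussian fluctuations
with an explicit variance, whatever the relative growth of width and depth.
\end{abstract}

\section{Introduction}

A Deep Neural Network (DNN) trained by gradient descent moves in function space
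according to its Neural Tangent Kernel (NTK) \cite{ntk}. The normalized NTK is the
cosine between the parameter gradients at two inputs. It measures how much a
gradient step on one input affects the other, and its behavior at large depth is
therefore a basic property of an architecture.

For infinitely wide Fully-Connected Neural Networks (FC-NNs) this behavior is well
understood. The forward pass undergoes a transition from order to chaos
\cite{poole,daniely,schoenholz}. Jacot, Gabriel, Ged and Hongler \cite{source}
proved that the normalized NTK tends to $1$ in the first regime and to a Kronecker
delta in the second. Rates, including on the edge of chaos, and spectral
consequences are given in \cite{hayou,xiao}. In all these works the width is sent
to infinity before the depth.

It is not clear that such statements describe any network whose depth exceeds its
width. The concentration bounds of \cite{arora,buchanan,terjek} need a width that
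grows with the depth. For the unnormalized kernel this is unavoidable: in critical
and chaotic ReLU networks, its dispersion is exponential in the depth-to-width ratio
\cite{haninnica,seleznova}. Seleznova and Kutyniok \cite{seleznova}, whose results
are the closest to ours at finite width, also show that the diagonal of the ReLU NTK
concentrates in the ordered phase when this ratio is fixed, and they bound moments
of the off-diagonal entries. For smooth nonlinearities there are expansions in the
same ratio \cite{roberts} and numerical studies \cite{matveev}. Commutation of the
two limits is known for the covariance of scaled residual networks \cite{hayouyang}.

At fixed width, Lyapunov exponents have been used to study the forward pass. Tamai
et al.\ \cite{tamai} locate the transition numerically by the sign of the top
exponent, and Caesar \cite{caesar} computes its shift by a formal expansion in the
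inverse width. Kogler, Schwarz and Kittle \cite{kogler} prove limit theorems for the
norm of the activations of Leaky ReLU networks at a single input. These works do not
treat the NTK.

\subsection{Our Contributions}

We first establish the order/chaos dichotomy of \cite{source} at every width
$n\geq3$ (Theorem \ref{thm:fixed}). The characteristic value $r$ of the
infinite-width theory is replaced by a number $r_n$. In the ordered regime, $r_n$ is
the exact rate of convergence. In the chaotic regime, the limit is almost surely
\emph{not} a Kronecker delta.

We then compare finite and infinite width. For $r\neq1$, the two normalized kernels
differ by $O(n^{-1/2})$ uniformly over all depths (Theorem \ref{thm:uniform}). To
our knowledge, no earlier bound for FC-NNs in the chaotic regime is free of a
restriction on the depth. For $r=1$ we prove that the bound fails
(Proposition \ref{prop:edge}).

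Finally, we prove a central limit theorem in the chaotic regime
(Theorem \ref{thm:clt}). It shows that the rate $n^{-1/2}$ is optimal and gives the
size of the correlations which survive at infinite depth.

\section{Fully-Connected Neural Networks}

We use the parametrization of \cite{source}, with hidden layers of width $n$ and one
output. Fix $\beta\in(0,1)$ and put $\gamma=\sqrt{1-\beta^2}$. The weights and biases
form matrices $A_\ell=[W_\ell,b_\ell]$ with iid $\mathcal N(0,1)$ entries, of size
$n\times(n_0+1)$ for $\ell=0$ and $n\times(n+1)$ for $\ell\geq1$. For an input in
$\Sph=\{x\in\R^{n_0}:|x|=\sqrt{n_0}\}$, the preactivations $h_\ell$ are given by
\[
\phi_0(x)=\Big(\frac{\gamma x}{\sqrt{n_0}},\beta\Big),\qquad
h_{\ell}(x)=A_{\ell-1}\phi_{\ell-1}(x),\qquad
\phi_\ell(x)=\Big(\frac{\gamma\,\sigma(h_\ell(x))}{\sqrt n},\beta\Big).
\]
The network of depth $L$ is the first coordinate $f^{(L)}=e_1^Th_L$. All depths are
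thus defined on one probability space.

Let $Z\sim\mathcal N(0,1)$, write $\|\cdot\|_p$ for the $L^p$ norm of a random
variable, and let $V(q)=\beta^2+\gamma^2\E[\sigma(\sqrt qZ)^2]$ be the variance map.
Throughout, $\sigma$ is \emph{standardized}, meaning $\E[\sigma(Z)^2]=1$, and
satisfies:
\begin{itemize}
\item[(A1)] $\sigma$ is differentiable and $\dot\sigma$ is bounded and Lipschitz;
\item[(A2)] for some $\kappa<1$, we have $|V(q)-1|\leq\kappa|q-1|$ for all $q\geq\beta^2$;
\item[(A3)] for some $C$, we have $\big\|\log|\dot\sigma(\sqrt qZ)|\big\|_8\leq Cq$
for all $q\geq\beta^2$.
\end{itemize}

\begin{rem}
Put $\psi(t)=\sigma(t)^2+\sigma(-t)^2$. If $\psi$ is nondecreasing and $\psi(t)/t^2$
is nonincreasing on $t>0$, then $\E[\sigma(\sqrt qZ)^2]$ lies between $1$ and $q$,
and (A2) holds with $\kappa=\gamma^2$. This applies to the standardization of
$t\mapsto\sigma_0(gt)$, for any gain $g>0$, when $\sigma_0$ is tanh, erf, arctan, the
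sigmoid, softplus or ELU. These functions satisfy (A1), and also (A3) because
$|\log\dot\sigma(t)|\leq C(1+t^2)$. For tanh, small gains give order and large gains
give chaos.
\end{rem}

\subsection{Neural Tangent Kernel}

Let $D_\ell=\mathrm{diag}(\dot\sigma(h_\ell))$. The Jacobians and backpropagated
vectors are
\[
J_\ell=\frac{\gamma}{\sqrt n}W_\ell D_\ell,\qquad
M_{j,\ell}=J_{\ell-1}\cdots J_j,\qquad \delta_\ell=M_{\ell,L}^Te_1 ,
\]
with $M_{\ell,\ell}=\mathrm{Id}$. The gradient $\nabla f^{(L)}$ with respect to the
parameters consists of the blocks $\delta_\ell\phi_{\ell-1}^T$, $1\leq\ell\leq L$.
With $Q_\ell(x,y)=\langle\phi_{\ell-1}(x),\phi_{\ell-1}(y)\rangle$, the NTK and the
normalized NTK at width $n$ are
\[
\Theta_n^{(L)}(x,y)=\sum_{\ell=1}^LQ_\ell(x,y)\langle\delta_\ell(x),\delta_\ell(y)\rangle,
\qquad
\vartheta_n^{(L)}(x,y)=\frac{\Theta_n^{(L)}(x,y)}{\sqrt{\Theta_n^{(L)}(x,x)\Theta_n^{(L)}(y,y)}} .
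\]
We write $q_\ell(x)=Q_\ell(x,x)$. Note that $q_1=1$, $q_\ell\geq\beta^2$ and
$\Theta_n^{(L)}(x,x)\geq\beta^2$.

\subsection{Infinite-Width Limit}

For a function $g$, let $R_g(c)=\E[g(U)g(U')]$, where $U,U'$ are standard Gaussians
with correlation $c$. It is a power series with nonnegative coefficients, and
$R_g'=R_{\dot g}$ \cite{daniely}. Hence $F=\beta^2+\gamma^2R_\sigma$ has nonnegative
coefficients, $F(1)=1$ and $F''(1)<\infty$. The \emph{characteristic value} is
\[
r=F'(1)=\gamma^2\E[\dot\sigma(Z)^2].
\]
Given $x\neq y$ in $\Sph$, set $c_1=\beta^2+\gamma^2x^Ty/n_0\in(-1,1)$,
$c_{\ell+1}=F(c_\ell)$ and $\dot c_\ell=F'(c_\ell)$. As $n\to\infty$ with $L$ fixed,
the NTK converges \cite{ntk,yang} to
\[
\Theta_\infty^{(L)}(x,y)=\sum_{\ell=1}^Lc_\ell\prod_{j=\ell}^{L-1}\dot c_j,\qquad
\Theta_\infty^{(L)}(x,x)=\sum_{\ell=1}^Lr^{L-\ell}.
\]
Their ratio is denoted by $\vartheta_\infty^{(L)}(x,y)$. The main theorem of
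\cite{source} states, for twice differentiable standardized $\sigma$, that
\begin{equation}\label{eq:source}
1-\vartheta_\infty^{(L)}(x,y)\leq CLr^L\quad\text{if }r<1,\qquad
|\vartheta_\infty^{(L)}(x,y)|\leq Ce^{-cL}\quad\text{if }r>1,\ x\neq\pm y ,
\end{equation}
where in the second bound $C$ and $c>0$ depend on the inputs.

\section{Large Depth Limit at Fixed Width}

In this section the width stays fixed while $L\to\infty$. We show in
Appendix \ref{app:fixed} that the limit
\[
r_n=\lim_{L\to\infty}\|M_{1,L}(x)\|^{2/L}\in(0,\infty)
\]
exists almost surely and depends only on $\sigma$, $\beta$ and $n$. We call it the
\emph{characteristic value at width $n$}.

\subsection{Order and Chaos}

\begin{thm}\label{thm:fixed}
Let $n\geq3$ and let $x\neq y$ belong to $\Sph$.

\textbf{Order:} If $r_n<1$, then almost surely
\[
\lim_{L\to\infty}\big(1-\vartheta_n^{(L)}(x,y)\big)^{1/L}=r_n .
\]

\textbf{Chaos:} If $r_n>1$, then almost surely the limit
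$\vartheta_n^*(x,y)=\lim_{L\to\infty}|\vartheta_n^{(L)}(x,y)|$ exists, and
\[
0<\vartheta_n^*(x,y)<1 .
\]
\end{thm}

The two regimes correspond to two positions of the gradient inside the network. When
$r_n<1$ it is carried by the last layers, where the two inputs have already merged.
When $r_n>1$ it is carried by the first layers, and the line it spans converges as
$L\to\infty$. The angle between two such lines then stops changing, so that further
layers do not decorrelate the inputs any more.

For wide networks, $r_n$ and $r$ select the same regime. Put
$\chi=V'(1)=\gamma^2\E[Z\sigma(Z)\dot\sigma(Z)]$, so that $|\chi|\leq\kappa<1$.

\begin{prop}\label{prop:rn}
We have $r\leq\liminf_nr_n\leq\limsup_nr_n\leq\max(r,\chi^2)$. In particular
$r_n\to r$ if $r\geq\chi^2$, and for any $r\neq1$ the numbers $r_n-1$ and $r-1$ have
the same sign when $n$ is large.
\end{prop}

\begin{rem}
Our assumptions are stronger than those of \eqref{eq:source}. At finite width
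$q_\ell$ fluctuates, and (A2) brings it back to $1$. Assumption (A3) cannot simply be
dropped. Indeed, suppose that $\sigma$ is constant on an open interval. By
Lemma \ref{lem:rec}, whose proof does not use (A3), some layer almost surely has all
the preactivations of both inputs in this interval. At all larger depths
$\vartheta_n^{(L)}(x,y)=1$, whatever the value of $r$.
\end{rem}

\section{Joint Limit of Width and Depth}

\subsection{A Bound for All Depths}

\begin{thm}\label{thm:uniform}
Suppose that $r\neq1$ and let $x\neq y$ belong to $\Sph$. There is a constant $C$
such that, for all $n\geq3$,
\[
\sup_{L\geq1}\big\|\vartheta_n^{(L)}(x,y)-\vartheta_\infty^{(L)}(x,y)\big\|_2\leq\frac{C}{\sqrt n}.
\]
The constant depends only on $\sigma,\beta$ if $r<1$, and on $\sigma,\beta$ and
$x^Ty/n_0$ if $r>1$.
\end{thm}

Both estimates in \eqref{eq:source} therefore hold in $L^2$ for networks of any width
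and any depth, at the cost of an additive term $Cn^{-1/2}$. In particular
$\vartheta_n^{(L)}(x,y)$ tends to $1$ if $r<1$, and to $0$ if $r>1$, however $n$ and
$L$ go to infinity.

In the chaotic regime we do not try to control the size of the gradient. We show that
the layers beyond the first $\log^2n$ contribute a negligible fraction of it, and we
let the deep part of the network send back an \emph{arbitrary} vector. The component
of this vector which is correlated with the forward pass grows more slowly than the
rest, and is forgotten before it reaches the layers that matter.

\subsection{Fluctuations in the Chaotic Regime}

\begin{thm}\label{thm:clt}
Suppose that $r>1$ and let $x\neq y$ belong to $\Sph$. As $\min(n,L)\to\infty$,
\[
\sqrt n\,\big(\vartheta_n^{(L)}(x,y)-\vartheta_\infty^{(L)}(x,y)\big)\Longrightarrow\mathcal N(0,s^2),
\qquad
s^2=\gamma^4(r-1)^2\sum_{j=1}^\infty\frac{\Theta_\infty^{(j)}(x,y)^2\,R_{\dot\sigma^2}(c_j)}{r^{2j+2}},
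\]
and $0<s^2<\infty$. Moreover $\sqrt n\,\vartheta_n^*(x,y)\Longrightarrow s|Z|$ as
$n\to\infty$.
\end{thm}

The exponential decay in \eqref{eq:source} is thus visible only up to a depth of
order $\log n$. From there on, the off-diagonal entries stay at the scale $s/\sqrt n$.

\subsection{The Edge of Chaos}

The condition $r\neq1$ in Theorem \ref{thm:uniform} is necessary.

\begin{prop}\label{prop:edge}
Suppose that $r=1$ and let $x\neq y$ belong to $\Sph$. There is $c>0$ such that, for
all large $L$,
\[
\liminf_{n\to\infty}\sqrt n\,\big\|\vartheta_n^{(L)}(x,y)-\vartheta_\infty^{(L)}(x,y)\big\|_2\geq c\sqrt L .
\]
\end{prop}

\section{Conclusion}

Order and chaos of the normalized NTK are properties of networks of finite width.
Away from the edge of chaos, the infinite-width formula predicts this kernel to
accuracy $n^{-1/2}$ at every depth, and in the chaotic regime the remaining error is
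asymptotically Gaussian. Our results concern the kernel at initialization. They do
not cover the ReLU, the case $\beta=0$ or the critical case $r_n=1$.

\section*{Broader Impact}

The results are mathematical statements about randomly initialized networks, and we
foresee no immediate societal consequences.

\begin{thebibliography}{99}\small
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys. 325, 2014.
\bibitem{buchanan} S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
\bibitem{caesar} A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
\bibitem{daniely} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.
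\bibitem{fgs} F. Flandoli, B. Gess, M. Scheutzow. Synchronization by noise. Probab. Theory Related Fields 168, 2017.
\bibitem{haninnica} B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
\bibitem{hayou} S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
\bibitem{hayouyang} S. Hayou, G. Yang. Width and depth limits commute in residual networks. arXiv:2302.00453.
\bibitem{source} A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.
\bibitem{ntk} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{kogler} C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep Leaky ReLU networks. arXiv:2602.10949.
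\bibitem{matveev} M. Matveev, P. Esser, G. Kutyniok, M. Seleznova. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624.
\bibitem{newman} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys. 103, 1986.
\bibitem{nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete 43, 1978.
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{roberts} D. Roberts, S. Yaida, B. Hanin. The principles of deep learning theory. arXiv:2106.10165.
\bibitem{ruelle} D. Ruelle. Ergodic theory of differentiable dynamical systems. Publ. Math. IH\'ES 50, 1979.
\bibitem{schoenholz} S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
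\bibitem{seleznova} M. Seleznova, G. Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. ICML, 2022.
\bibitem{tamai} K. Tamai, T. Okubo, T. V. T. Duy, N. Natori, S. Todo. Universal scaling laws of absorbing phase transitions in artificial deep neural networks. arXiv:2307.02284.
\bibitem{terjek} D. Terj\'ek, D. Gonz\'alez-S\'anchez. MLPs at the EOC: concentration of the NTK. arXiv:2501.14724.
\bibitem{xiao} L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem{yang} G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.
\end{thebibliography}

\appendix

\section{Order and Chaos at Fixed Width}\label{app:fixed}

In this appendix $n\geq3$ is fixed and constants may depend on it. We begin with some
elementary facts. Given $A_0,\dots,A_{\ell-2}$, the pairs
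$(h_{\ell,i}(x),h_{\ell,i}(y))$, $i\leq n$, are iid centered Gaussians with covariance
$Q_\ell$. By (A3), $\dot\sigma\neq0$ almost everywhere. So the $J_\ell$ are a.s.\
invertible, and the level sets of $\sigma$ are Lebesgue null. By induction,
$\phi_\ell(x)\neq\phi_\ell(y)$ a.s. These vectors have the same nonzero last
coordinate, and are therefore linearly independent.

By (A2), $\E q_{\ell+1}=\E V(q_\ell)\leq2+\kappa\E q_\ell$, so
$\sup_\ell\E q_\ell<\infty$. The Borel--Cantelli lemma then gives
$\beta\leq|\phi_\ell|\leq e^{o(\ell)}$, as well as $\|W_\ell\|\leq e^{o(\ell)}$, almost
surely. We write $d_\ell=h_\ell(y)-h_\ell(x)$.

\begin{lem}\label{lem:rec}
Let $H\subset\R^n$ have positive Lebesgue measure and let $\eta>0$. Almost surely,
infinitely many $\ell$ satisfy $h_\ell(x)\in H$ and $|d_\ell|\leq\eta$.
\end{lem}

\begin{proof}
By Fatou's lemma there is a.s.\ an integer $R$ such that
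$|\phi_\ell(x)|,|\phi_\ell(y)|\leq R$ infinitely often. At such a layer, the event
$\|W_\ell\|\leq\eta/(2R)$ implies $|d_{\ell+1}|\leq\eta$ and
$|h_{\ell+1}(x)-\beta b_\ell|\leq\eta$. The required event at layer $\ell+1$ thus has
conditional probability at least
$\PP(\|W_1\|\leq\eta/(2R))\inf_{|w|\leq\eta}\PP(\beta b_1+w\in H)>0$. The conditional
Borel--Cantelli lemma concludes.
\end{proof}

\subsection{Lyapunov exponents}

We use Oseledets' theorem in the following form \cite[Section 1]{ruelle}. Let
$(J_\ell)$ be a stationary ergodic sequence of invertible matrices with
$\log^+\|J_1^{\pm1}\|$ integrable. Then $(M_{1,L}^TM_{1,L})^{1/2L}$ converges a.s.\ to
a matrix $\Lambda$ with deterministic eigenvalues
$e^{\lambda_1}\geq\dots\geq e^{\lambda_n}>0$. For every $v\neq0$,
$L^{-1}\log|M_{1,L}v|$ tends to the largest $\lambda_i$ whose eigenspace is not
orthogonal to $v$. Moreover $L^{-1}\E\log\|M_{1,L}\|\to\lambda_1$.

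\begin{lem}\label{lem:lyap}
There are real numbers $\lambda=\lambda_1>\lambda_2$, depending only on
$\sigma,\beta,n$, and for each input a random unit vector $u$, such that almost surely:
\begin{itemize}
\item[(a)] $\|M_{1,L}\|=e^{\lambda L+o(L)}$ and $|\delta_1|=e^{\lambda L+o(L)}$, so that
$r_n=e^{2\lambda}$;
\item[(b)] $\|M_{j,\ell}\|\leq e^{\lambda(\ell-j)+o(\ell)}$ as $\ell\to\infty$, uniformly
in $1\leq j\leq\ell$;
\item[(c)] $|M_{1,\ell}^{-T}u|=e^{-\lambda\ell+o(\ell)}$,
$\|M_{1,\ell}^{-1}\|\leq e^{O(\ell)}$, and for suitable signs $\iota_L\in\{\pm1\}$,
\[
\big|\delta_1/|\delta_1|-\iota_Lu\big|\leq e^{-(\lambda_1-\lambda_2)L+o(L)}.
\]
\end{itemize}
Statement (b) also holds a.s.\ when $h_1$ is any fixed point outside a Lebesgue null set.
\end{lem}

\begin{proof}
The sequence $(h_\ell)$ is a Feller Markov chain with bounded second moments, so it has
an invariant law with finite second moment. Its transition density is positive. The
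invariant law is therefore equivalent to Lebesgue measure and unique, and under it
$(h_\ell,A_\ell)_{\ell\geq1}$ is stationary and ergodic. It suffices to work under this
law: almost sure statements then hold for almost every $h_1$, and hence for
$h_1\sim\mathcal N(0,\mathrm{Id})$.

The variable $\log^+\|J_1\|$ is integrable by (A1). So is $\log^+\|J_1^{-1}\|$, because
$\log^+\|W_1^{-1}\|$ is integrable, and each coordinate of $h_1$ is a mixture of
variables $\sqrt qZ$ with $\E q<\infty$, to which (A3) applies. Oseledets' theorem
applies to $(J_\ell)$. It also applies to $(J_\ell^{-T})$, with limit $\Lambda^{-1}$.

\emph{The gap $\lambda_1>\lambda_2$.} We combine the splitting technique of
\cite{nummelin} with Newman's computation for isotropic products \cite{newman}. Given
$h_\ell$, the pair $(W_\ell,h_{\ell+1})$ is an invertible linear image of
$(W_\ell,b_\ell)$, since $\beta>0$. So, given the whole path $(h_\ell)$, the $J_\ell$
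are independent nondegenerate Gaussian matrices. The law of $J_\ell$ dominates
$p(h_\ell,h_{\ell+1})\mu$, where $\mu$ is uniform on the Hilbert--Schmidt unit ball and
$p\in(0,1)$ is measurable. We can thus generate $J_\ell$ by tossing a coin with
probability $p(h_\ell,h_{\ell+1})$ of heads, and drawing from $\mu$ on heads and from
the residual law on tails. This uses only an additional iid sequence, so the enlarged
process is stationary and ergodic. Let $\bar p>0$ be the probability of heads.

Condition on heads at time $1$. Let $B_i$ be the product of the $J_\ell$ from the $i$-th
head up to, but excluding, the next one. The induced sequence $(B_i)$ is stationary and
ergodic, and $\log^+\|B_1^{\pm1}\|$ is integrable by Kac's formula. Given the path and
the coins, the $B_i$ are independent, have densities, and are invariant in law under
right multiplication by orthogonal matrices. Hence the ratios
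$|B_i\cdots B_1e_1|/|B_{i-1}\cdots B_1e_1|$ have the same joint law as the $|B_ie_1|$.
By the same invariance, $\log\|B_i\cdots B_1\|-\log|B_i\cdots B_1e_1|$ is tight. Both
facts also hold for the second exterior power and the vector $e_1\wedge e_2$. The
ergodic theorem gives
\[
\lambda_1=\bar p\,\E\log|B_1e_1|=\bar p\,\E\log|B_1e_2|,\qquad
\lambda_1+\lambda_2=\bar p\,\E\log|B_1e_1\wedge B_1e_2| .
\]
Since $B_1$ has a density, $|B_1e_1\wedge B_1e_2|<|B_1e_1||B_1e_2|$ a.s., and so
$\lambda_2<\lambda_1$.

\emph{Proof of (a).} The matrix $W_{L-1}$ is independent of $D_{L-1}M_{1,L-1}$, so the
law of $M_{1,L}$ is invariant under left multiplication by orthogonal matrices. Hence
$\PP(|M_{1,L}^Te_1|\leq L^{-2}\|M_{1,L}\|)\leq CL^{-2}$, and (a) follows by
Borel--Cantelli.

\emph{Proof of (b).} Cut the product into blocks of length $m$ and average over the $m$
possible offsets:
\[
\log\|M_{j,\ell}\|\leq\frac1m\sum_{i=j}^{\ell-m}\log\|M_{i,i+m}\|+2m\max_{i\leq\ell}\log^+\|J_i\| .
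\]
By the ergodic theorem, the right side is
$(\ell-j)m^{-1}\E\log\|M_{1,1+m}\|+o(\ell)$ uniformly in $j$. Let $m\to\infty$.

\emph{Proof of (c).} Let $u$ be a top unit eigenvector of $\Lambda$. The first two
claims are Oseledets' theorem for $(J_\ell^{-T})$. For $v\perp u$ we have
$|\langle\delta_1,v\rangle|\leq|M_{1,L}v|\leq e^{\lambda_2L+o(L)}$. Together with (a),
this gives the third.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

Write $\vartheta=\vartheta_n^{(L)}(x,y)$ and $f=f^{(L)}$. The number
$(1-\vartheta^2)|\nabla f(x)|^2$ is the squared distance from $\nabla f(x)$ to the line
spanned by $\nabla f(y)$. The vectors $\phi_0(x),\phi_0(y)$ have norm $1$ and scalar
product $c_1$. Keeping only the first block of the gradients, we get
\begin{equation}\label{eq:firstblock}
1-\vartheta^2\geq(1-c_1^2)\,\frac{|\delta_1(x)|^2}{|\nabla f(x)|^2}.
\end{equation}

\paragraph{Order.} Suppose that $\lambda<0$. We first prove that
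\begin{equation}\label{eq:sync}
|d_\ell|\leq e^{\lambda\ell+o(\ell)}\quad\text{a.s.},
\end{equation}
by the usual combination of local stability and recurrence (compare \cite{ruelle,fgs}).
Take $\varepsilon>0$ with $\lambda+3\varepsilon<0$. For almost every $h_1(x)$ there is an
a.s.\ finite $K$, a function of $h_1(x),A_1,A_2,\dots$, such that
$\|M_{j,\ell}(x)\|\leq Ke^{\lambda(\ell-j)+\varepsilon\ell}$ and
$\|W_j\|\leq Ke^{\varepsilon j}$ for all $1\leq j\leq\ell$. By (A1),
$|d_{j+1}-J_j(x)d_j|\leq C\|W_j\||d_j|^2$. Hence
$t_\ell=|d_\ell|e^{-(\lambda+\varepsilon)\ell}$ satisfies
\[
t_\ell\leq CK|d_1|+CK^2\sum_{j<\ell}e^{(\lambda+3\varepsilon)j}t_j^2 .
\]
If $K^3|d_1|$ is below a suitable constant, induction gives $t_\ell\leq2CK|d_1|$ for all
$\ell$.

Consequently there are $\eta>0$ and a set $H$ of positive measure such that, from any
start with $h_1(x)\in H$ and $|d_1|\leq\eta$, the shift-invariant event
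$\mathcal S=\{\sup_\ell t_\ell<\infty\}$ has probability at least $1/2$. By
Lemma \ref{lem:rec} and the Markov property, a.s.\
$\PP(\mathcal S\mid A_0,\dots,A_{\ell-1})\geq1/2$ infinitely often. L\'evy's zero-one law
gives $\PP(\mathcal S)=1$. As $\varepsilon$ is arbitrary, \eqref{eq:sync} follows.

Now $\|J_j(x)-J_j(y)\|\leq C\|W_j\||d_j|$, and
\[
M_{\ell,L}(x)-M_{\ell,L}(y)=\sum_{j=\ell}^{L-1}M_{j+1,L}(x)\big(J_j(x)-J_j(y)\big)M_{\ell,j}(y).
\]
By \eqref{eq:sync} and Lemma \ref{lem:lyap}(b), this has norm at most
$e^{\lambda L+o(L)}$, uniformly in $\ell\leq L$. The same bound holds for
$|\delta_\ell(x)||\phi_{\ell-1}(x)-\phi_{\ell-1}(y)|$. Summing over the blocks,
\[
2\beta^2(1-\vartheta)\leq|\nabla f(x)-\nabla f(y)|^2\leq e^{2\lambda L+o(L)} .
\]
Conversely, $|\nabla f(x)|\leq e^{o(L)}$ by Lemma \ref{lem:lyap}(b). So
\eqref{eq:firstblock} and Lemma \ref{lem:lyap}(a) give
$2(1-\vartheta)\geq1-\vartheta^2\geq e^{2\lambda L+o(L)}$.

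\paragraph{Chaos.} Suppose that $\lambda>0$. For each input let
$\Gamma=\big((M_{1,\ell}^{-T}u)\phi_{\ell-1}^T\big)_{\ell\geq1}$. This sequence of
matrices is nonzero, and it is square summable by Lemma \ref{lem:lyap}(c). We pad
$\nabla f$ with zeros and claim that
\[
\big|\nabla f/|\delta_1|-\iota_L\Gamma\big|\to0 .
\]
Indeed, $\delta_\ell=M_{1,\ell}^{-T}\delta_1$. By Lemma \ref{lem:lyap}(c), for
$\varepsilon$ small enough, the blocks $\ell\leq\varepsilon L$ of the difference are
uniformly exponentially small in $L$. By (a) and (b), the blocks $\ell>\varepsilon L$ of
$\nabla f/|\delta_1|$ have norm at most $e^{-\lambda\varepsilon L+o(L)}$. This proves the
claim. Therefore $|\vartheta|$ converges to
$\vartheta_n^*=|\langle\Gamma(x),\Gamma(y)\rangle|/(|\Gamma(x)||\Gamma(y)|)$, and
\eqref{eq:firstblock} gives $1-(\vartheta_n^*)^2\geq(1-c_1^2)/|\Gamma(x)|^2>0$.

It remains to prove that $\vartheta_n^*>0$. Apply Lemma \ref{lem:rec} to a small ball
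around $0$: a.s.\ some $Q_j(x,y)$ is close to $\beta^2+\gamma^2\sigma(0)^2$, and hence
nonzero. Fix $j\geq1$ and condition on all $A_\ell$ with $\ell\neq j$ and on
$h_{j+1}(x),h_{j+1}(y)$. This determines both forward passes. We may assume that $j$ is
the first index with $Q_j(x,y)\neq0$.

For $z\in\{x,y\}$ let $p_\ell(z)=M_{1,\ell}^{-T}u/|M_{1,j+1}^{-T}u|$, computed at $z$.
Up to sign, $p_{j+1}(z)$ is the limit of $\delta_{j+1}(z)/|\delta_{j+1}(z)|$. So the
conditioning determines $(p_\ell(z))_{\ell>j}$ up to a global sign, which we fix. Then
$\vartheta_n^*=0$ if and only if
\[
\frac{\gamma^2}{n}Q_j(x,y)\big\langle D_j(x)W_j^Tp_{j+1}(x),D_j(y)W_j^Tp_{j+1}(y)\big\rangle
+\sum_{\ell>j}Q_\ell(x,y)\langle p_\ell(x),p_\ell(y)\rangle=0 .
\]
The sum is fixed by the conditioning. The matrix $W_j$ is a nondegenerate Gaussian on
an affine space whose directions are the matrices annihilating
$\sigma(h_j(x))-\sigma(h_j(y))$. In the direction $wv^T$, with $v$ orthogonal to this
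vector, the quadratic coefficient of the left side is a nonzero multiple of
\[
\langle w,p_{j+1}(x)\rangle\langle w,p_{j+1}(y)\rangle\;v^TD_j(x)D_j(y)v .
\]
A nondegenerate quadratic form on $\R^n$ cannot vanish on a hyperplane when $n\geq3$.
The left side is thus a nonconstant polynomial on the affine space, and it is a.s.\
nonzero. \qed

\section{Estimates Uniform in the Depth}\label{app:est}

From now on, constants never depend on $n$, $\ell$ or $L$. They may depend on
$\sigma,\beta$, on auxiliary parameters such as the order $p\geq2$ of a moment, and on
$c_1$ when $r>1$. We assume that $n$ exceeds such a constant. This is no restriction in
Theorem \ref{thm:uniform}, because normalized kernels are bounded by $1$. The letters
$z,z'$ denote elements of $\{x,y\}$.

\subsection{Separating the forward and backward passes}

We use the Gaussian conditioning device of \cite{bolthausen,yang}. Let $P_\ell$ be the
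orthogonal projection on the plane spanned by $\phi_\ell(x),\phi_\ell(y)$, and let
$E_\ell=[v_\ell,v_\ell']$ be their Gram--Schmidt frame. With independent copies $A_\ell'$
of $A_\ell$, set
\[
G_{\ell+1}=[g_{\ell+1},g_{\ell+1}']=A_\ell E_\ell,\qquad
\tilde A_\ell=A_\ell P_\ell^\perp+A_\ell'P_\ell,\qquad\text{so that}\quad
A_\ell=G_{\ell+1}E_\ell^T+\tilde A_\ell P_\ell^\perp .
\]
Given the earlier layers, $G_{\ell+1}$ and $\tilde A_\ell$ are independent standard
Gaussian matrices. Hence all the $G_\ell$ and $\tilde A_\ell$ are independent. With
$\hat c_\ell=Q_\ell(x,y)/\sqrt{q_\ell(x)q_\ell(y)}$,
\begin{equation}\label{eq:h}
h_\ell(x)=\sqrt{q_\ell(x)}\,g_\ell,\qquad
h_\ell(y)=\sqrt{q_\ell(y)}\,\Big(\hat c_\ell g_\ell+\sqrt{1-\hat c_\ell^2}\,g_\ell'\Big).
\end{equation}
So the $G_\ell$ generate the $\sigma$-field $\cF$ of the two forward passes. The vector
$\delta_\ell(z)$ is measurable with respect to
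$\cG_\ell=\cF\vee\sigma(\tilde A_j:j\geq\ell)$. Define
\[
N_\ell(z)=|\delta_\ell(z)|,\qquad B_\ell(z,z')=\langle\delta_\ell(z),\delta_\ell(z')\rangle,
\qquad\omega_\ell(z,z')=\frac{B_\ell(z,z')}{N_\ell(z)N_\ell(z')},
\]
\[
m_\ell(z)=G_\ell^T\delta_\ell(z)\in\R^2,\qquad
\xi_\ell(z)=\frac{\tilde A_\ell^T\delta_{\ell+1}(z)}{N_{\ell+1}(z)},\qquad
K_\ell(z)=\frac{\gamma}{\sqrt n}[D_\ell(z),0]\in\R^{n\times(n+1)},
\]
the last two for $1\leq\ell<L$. Note that $\|K_\ell\|\leq Cn^{-1/2}$, that $N_L=1$, and
that $m_L$ is a standard Gaussian vector. Given $\cG_{\ell+1}$, the pairs
$(\xi_{\ell,i}(x),\xi_{\ell,i}(y))$ are iid pairs of standard Gaussians with correlation
$\omega_{\ell+1}(x,y)$. In particular, for a \emph{single} input $z$, the vectors
$\xi_1(z),\dots,\xi_{L-1}(z)$ are iid standard Gaussians independent of $\cF$.

Since $\delta_\ell=K_\ell A_\ell^T\delta_{\ell+1}$, we have the exact recursions
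\begin{equation}\label{eq:rec}
\delta_\ell=N_{\ell+1}K_\ell P_\ell^\perp\xi_\ell+K_\ell E_\ell m_{\ell+1},\qquad
m_\ell=T_\ell m_{\ell+1}+N_{\ell+1}\zeta_\ell ,
\end{equation}
where $T_\ell=G_\ell^TK_\ell E_\ell\in\R^{2\times2}$ and
$\zeta_\ell=G_\ell^TK_\ell P_\ell^\perp\xi_\ell$. Let
$U_\ell=|K_\ell P_\ell^\perp\xi_\ell|$, and let $S_\ell$ be the distance from
$K_\ell\xi_\ell$ to the range of $K_\ell E_\ell$. Then
\begin{equation}\label{eq:N}
S_\ell N_{\ell+1}\leq N_\ell\leq U_\ell N_{\ell+1}+Cn^{-1/2}|m_{\ell+1}| .
\end{equation}
Quantities written without an argument refer to $x$. What we prove for $x$ holds for $y$
after exchanging the two inputs. The exchange changes the frame $E_\ell$, but not
$N_\ell(z)$ or $|m_\ell(z)|$.

\subsection{The forward pass}

Let $\cH_\ell=\sigma(G_j,\xi_j(x):j\leq\ell)$ and
$\|X\|_{p,\ell}=\E[|X|^p\mid\cH_{\ell-1}]^{1/p}$. The variable
$\Delta_\ell=|q_\ell(x)-1|+|q_\ell(y)-1|$ is $\cH_{\ell-1}$-measurable. We call
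\emph{error term}, and denote by $\err_\ell$, any $\cH_\ell$-measurable quantity such
that, for some fixed $\nu\geq2$ and every $p$,
\[
\|\err_\ell\|_{p,\ell}\leq C\big(n^{-1/2}+\Delta_\ell+\Delta_\ell^\nu\big).
\]
Sums and products of error terms are error terms.

We use the following \emph{averaging rule}. Consider the average over $i\leq n$ of a
fixed product of factors among $g_{\ell,i}$, $g'_{\ell,i}$, $\xi_{\ell,i}$,
$\sigma(h_{\ell,i}(z))$ and $\dot\sigma(h_{\ell,i}(z))$. Up to an error term, it equals
its conditional mean computed with $q_\ell(x)=q_\ell(y)=1$ in \eqref{eq:h}. Indeed, the
summands are iid given $\cH_{\ell-1}$, so the Marcinkiewicz--Zygmund inequality bounds the
fluctuation by $Cn^{-1/2}$ times a power of $1+\Delta_\ell$. Since $\sigma$ and
$\dot\sigma$ are Lipschitz, replacing the variances by $1$ changes the mean by at most
$C\Delta_\ell$ times such a power.

Let $\dot Q_\ell(z,z')=\frac{\gamma^2}{n}\sum_i\dot\sigma(h_{\ell,i}(z))\dot\sigma(h_{\ell,i}(z'))$.
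When $r>1$, we have $F(t)<t$ for $t<1$ close to $1$, and we fix $\bar c\in[|c_1|,1)$ with
$F(\bar c)\leq\bar c$. Since $|F(c)|\leq F(|c|)$, it follows that $|c_\ell|\leq\bar c$ for
all $\ell$.

\begin{lem}\label{lem:forward}
With $\kappa'=(1+\kappa)/2$,
\begin{equation}\label{eq:drift}
\|\Delta_{\ell+1}\|_{p,\ell}\leq\kappa'\Delta_\ell+Cn^{-1/2}.
\end{equation}
The variables $\Delta_\ell$ and $\dot Q_\ell(z,z)-r$, and all error terms, have $L^p$ norm
at most $Cn^{-1/2}$. The variables $\hat c_\ell-c_\ell$, $Q_\ell(x,y)-c_\ell$ and
$\dot Q_\ell(x,y)-\dot c_\ell$ have $L^p$ norm at most $Cn^{-1/2}$ if $r<1$, and at most
$C\ell n^{-1/2}$ if $r\geq1$.
\end{lem}

\begin{proof}
We have $\|q_{\ell+1}(z)-V(q_\ell(z))\|_{p,\ell}\leq C(1+\Delta_\ell)n^{-1/2}$, so (A2)
gives \eqref{eq:drift} for large $n$. As $\Delta_1=0$, we get
$\|\Delta_\ell\|_p\leq Cn^{-1/2}$ for each $p$, and then the same bound for error terms.
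Note that $\Delta_{\ell+1}$ and $q_{\ell+1}(z)^{-1/2}-1$ are error terms. The averaging
rule and the inequality $|\hat c_\ell-Q_\ell(x,y)|\leq\Delta_\ell$ give
\[
\hat c_{\ell+1}=F(\hat c_\ell)+\err_\ell,\qquad\dot Q_\ell(x,y)=F'(\hat c_\ell)+\err_\ell,
\qquad\dot Q_\ell(z,z)=r+\err_\ell .
\]
Since $F'$ is Lipschitz on $[-1,1]$, it remains to bound $\hat c_\ell-c_\ell$, which
vanishes for $\ell=1$. For $r\leq1$, use that $F$ is $r$-Lipschitz. For $r>1$, sum the
inequalities $|\hat c^j-c^j|\leq|\hat c-c|(1-|c|^j)/(1-|c|)$ against the coefficients of $F$:
\[
|F(\hat c_\ell)-F(c_\ell)|\leq\frac{1-F(|c_\ell|)}{1-|c_\ell|}|\hat c_\ell-c_\ell|
\leq\frac{1-|c_{\ell+1}|}{1-|c_\ell|}|\hat c_\ell-c_\ell| .
\]
Hence $|\hat c_\ell-c_\ell|/(1-|c_\ell|)$ increases by at most $|\err_\ell|/(1-\bar c)$ at
each layer.
\end{proof}

In a very deep network some layers are atypical. The next lemma shows that they have
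little effect on sums over consecutive layers.

\begin{lem}\label{lem:sums}
Let $X_\ell\geq0$ be $\cH_\ell$-measurable, with
$\|X_\ell\|_{4,\ell}\leq C(n^{-1/4}+\Delta_\ell+\Delta_\ell^\nu)$ for some $\nu\geq2$. Fix
$t>0$. For every interval $I\subset\{1,\dots,L-1\}$,
\[
\PP\Big(\sum_{\ell\in I}X_\ell>t|I|\Big)\leq\frac{C}{n|I|^2}.
\]
\end{lem}

\begin{proof}
For large $n$ we have $\E[X_\ell\mid\cH_{\ell-1}]\leq t/2+C\Delta_\ell^\nu$. By
\eqref{eq:drift} and convexity,
$\E[\Delta_{\ell+1}^\nu\mid\cH_{\ell-1}]\leq\kappa'\Delta_\ell^\nu+C/n$, that is,
\[
(1-\kappa')\Delta_\ell^\nu\leq\Delta_\ell^\nu-\Delta_{\ell+1}^\nu
+\big(\Delta_{\ell+1}^\nu-\E[\Delta_{\ell+1}^\nu\mid\cH_{\ell-1}]\big)+C/n .
\]
Summing, $\sum_IX_\ell\leq\frac34t|I|+Y$. Here $Y$ is the sum of $C\Delta_{\min I}^\nu$
and of $|I|$ martingale differences, each of $L^4$ norm at most $Cn^{-1/4}$. Burkholder's
inequality gives $\E Y^4\leq C|I|^2/n$, and Markov's inequality concludes.
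\end{proof}

\subsection{The backward pass}

\begin{lem}\label{lem:coef}
We have $U_\ell=\sqrt r+\err_\ell$, $S_\ell=\sqrt r+\err_\ell$ and
$\|\zeta_\ell\|_{p,\ell}\leq C$. With $C_0=\|\dot\sigma\|_\infty$, the entries of $T_\ell$
satisfy
\[
T_{11}=\chi+\err_\ell,\qquad T_{21}=\err_\ell,\qquad|T_{12}|\leq C_0+\err_\ell,\qquad
|T_{22}|\leq\sqrt r+\err_\ell,
\]
\begin{equation}\label{eq:T22}
\sqrt{1-\hat c_{\ell+1}^2}\;T_{22}=\sqrt{1-\hat c_\ell^2}\;F'(\hat c_\ell)+\err_\ell .
\end{equation}
Moreover $X_\ell=\log^+(\sqrt r/S_\ell)$ satisfies the hypothesis of Lemma \ref{lem:sums}.
\end{lem}

\begin{proof}
The averaging rule gives $|K_\ell\xi_\ell|^2=r+\err_\ell$. Each of $U_\ell$ and $S_\ell$
differs from $|K_\ell\xi_\ell|$ by at most $|\Pi\xi_\ell|$, for some $\cF$-measurable matrix
$\Pi$ of rank at most $2$ and norm at most $Cn^{-1/2}$. This gives the first two claims.
The third holds because $G_\ell^TK_\ell P_\ell^\perp$ has Hilbert--Schmidt norm at most
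$Cn^{-1/2}(|g_\ell|+|g_\ell'|)$.

The coordinates of $K_\ell\phi_\ell(z)$ are
$\gamma^2n^{-1}\dot\sigma(h_{\ell,i}(x))\sigma(h_{\ell,i}(z))$, and
\[
v_\ell=\frac{\phi_\ell(x)}{\sqrt{q_{\ell+1}(x)}},\qquad
\sqrt{1-\hat c_{\ell+1}^2}\;v_\ell'=\frac{\phi_\ell(y)}{\sqrt{q_{\ell+1}(y)}}-\hat c_{\ell+1}v_\ell .
\]
The averaging rule therefore gives the values of $T_{11}=g_\ell^TK_\ell v_\ell$ and
$T_{21}=g_\ell'^TK_\ell v_\ell$. It also gives \eqref{eq:T22}, because integration by parts
in an independent standard Gaussian $Z'$ yields
\[
\gamma^2\E\big[Z'\dot\sigma(Z)\sigma(cZ+\sqrt{1-c^2}Z')\big]=\sqrt{1-c^2}\,F'(c).
\]
Next, $|T_{12}|\leq|K_\ell^Tg_\ell|\leq C_0|g_\ell|/\sqrt n$ and
$|T_{22}|\leq|K_\ell^Tg_\ell'|=\sqrt r+\err_\ell$.

For the last claim, choose $\lfloor n/3\rfloor$ disjoint triples $I\subset\{1,\dots,n\}$.
For each one, choose an $\cF$-measurable unit vector supported on $I$ and orthogonal to
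$v_\ell$ and $v_\ell'$. Its scalar product $Z_I$ with $\xi_\ell$ is a standard Gaussian, and
\[
S_\ell^2\geq\frac{\gamma^2}{n}\sum_IZ_I^2\min_{i\in I}\dot\sigma(h_{\ell,i})^2 .
\]
By concavity of the logarithm, $X_\ell$ is at most a constant plus the average over $I$ of
$|\log|Z_I||+\sum_{i\in I}|\log|\dot\sigma(h_{\ell,i})||$. So (A3) gives
$\|X_\ell\|_{8,\ell}\leq C(1+\Delta_\ell)$. On $\{S_\ell\geq\sqrt r/2\}$ we have
$X_\ell\leq C|S_\ell-\sqrt r|$, and on the complement $1\leq C|S_\ell-\sqrt r|$. Thus
$X_\ell\leq C(1+X_\ell)|S_\ell-\sqrt r|$, and Cauchy--Schwarz gives
$\|X_\ell\|_{4,\ell}\leq C(1+\Delta_\ell)\|S_\ell-\sqrt r\|_{8,\ell}$, which suffices.
\end{proof}

As $T_\ell$ is nearly triangular, we use on $\R^2$ the norm
$|(a,a')|_*=\varepsilon|a|+|a'|$, for a small fixed $\varepsilon>0$. The associated
operator norm satisfies
\begin{equation}\label{eq:norm}
\|T_\ell\|_*\leq\max\big(|T_{11}|+|T_{21}|/\varepsilon,\ \varepsilon|T_{12}|+|T_{22}|\big).
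\end{equation}

\begin{lem}\label{lem:growth}
For every $L$, each of the following holds with probability at least $1-C/n$.
\begin{itemize}
\item[(i)] For fixed $\theta\in(0,\sqrt r)$: $N_\ell\leq\theta^{1-\ell}N_1$ for all $\ell\leq L$.
\item[(ii)] For fixed $\theta>\max(\sqrt r,|\chi|)$:
$N_\ell+n^{-1/4}|m_\ell|\leq C\theta^{L-\ell}$ for all $\ell\leq L$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:N},
$N_1/N_\ell\geq r^{(\ell-1)/2}\exp(-\sum_{j<\ell}\log^+(\sqrt r/S_j))$. Apply
Lemma \ref{lem:sums} with $t=\log(\sqrt r/\theta)$ to the intervals $[1,\ell-1]$. The
failure probabilities sum to at most $C/n$.

(ii) Choose $\varepsilon$ so that $\theta_1=\max(\sqrt r,|\chi|)+C_0\varepsilon<\theta$, and
let $\Phi_\ell=N_\ell+n^{-1/4}|m_\ell|_*$. By \eqref{eq:rec} and \eqref{eq:N},
\[
\Phi_\ell\leq\max\big(U_\ell+n^{-1/4}|\zeta_\ell|_*,\ \|T_\ell\|_*+Cn^{-1/4}\big)\Phi_{\ell+1}.
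\]
By Lemma \ref{lem:coef} and \eqref{eq:norm}, the maximum is at most $\theta_1+X_\ell$ for
some $X_\ell$ as in Lemma \ref{lem:sums}. Apply that lemma with $t=\theta-\theta_1$ to the
intervals $[\ell,L-1]$. Outside an event of probability $C/n$, the arithmetic-geometric
mean inequality gives $\Phi_\ell\leq\theta^{L-\ell}\Phi_L$ for all $\ell$. Finally,
$\PP(\Phi_L>2)\leq C/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rn}]
By Lemma \ref{lem:lyap}(a), $N_1^{2/L}\to r_n$ a.s. Let $\theta<\sqrt r$. For $n$ large,
Lemma \ref{lem:growth}(i) gives $\PP(N_1\geq\theta^{L-1})\geq1/2$ for every $L$, so
$r_n\geq\theta^2$. The upper bound follows in the same way from (ii).
\end{proof}

We now treat both inputs together. Define
\[
\eta_\ell(z,z')=\frac{\gamma^2}{n}\sum_{i=1}^n\dot\sigma(h_{\ell,i}(z))\dot\sigma(h_{\ell,i}(z'))
\big(\xi_{\ell,i}(z)\xi_{\ell,i}(z')-\omega_{\ell+1}(z,z')\big).
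\]
This variable is $\cG_\ell$-measurable. Given $\cG_{\ell+1}$, it is an average of independent
centered variables with bounded moments, so $\|\eta_\ell\|_p\leq Cn^{-1/2}$.

\begin{lem}\label{lem:step}
Let $\tilde N_\ell=N_\ell+|m_\ell|$. There are variables $Y_\ell$ with $\|Y_\ell\|_p\leq C$
such that
\[
\big|B_\ell(z,z')-\dot Q_\ell(z,z')B_{\ell+1}(z,z')-N_{\ell+1}(z)N_{\ell+1}(z')\eta_\ell(z,z')\big|
\leq\frac{Y_\ell}{n}\tilde N_{\ell+1}(z)\tilde N_{\ell+1}(z').
\]
\end{lem}

\begin{proof}
By \eqref{eq:rec}, $\delta_\ell(z)=N_{\ell+1}(z)K_\ell(z)\xi_\ell(z)+K_\ell(z)w(z)$, where
$w(z)$ lies in the range of $P_\ell$ and
$|w(z)|\leq\tilde N_{\ell+1}(z)(1+|P_\ell\xi_\ell(z)|)$. The scalar product of the two first
summands is exactly $\dot Q_\ell B_{\ell+1}+N_{\ell+1}(z)N_{\ell+1}(z')\eta_\ell$. That of the
two second summands is at most $C|w(z)||w(z')|/n$ in absolute value. A cross term is at most
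$N_{\ell+1}(z)|w(z')|\,|P_\ell K_\ell(z')^TK_\ell(z)\xi_\ell(z)|$. The matrix acting on
$\xi_\ell(z)$ here is $\cF$-measurable, with rank at most $2$ and norm at most $C/n$.
\end{proof}

\section{Proofs of Theorems \ref{thm:uniform} and \ref{thm:clt}}

In each regime we construct an event $\Omega$ with $\PP(\Omega^c)\leq C/n$, and write
$\|X\|_\Omega=\|X\mathbf 1_\Omega\|_2$. As the normalized kernels are bounded, it is enough to
bound $\|\vartheta_n^{(L)}-\vartheta_\infty^{(L)}\|_\Omega$.

\subsection{The ordered regime}

Fix $\theta$ with $\max(\sqrt r,|\chi|)<\theta<1$, and let $\Omega$ be the event of
Lemma \ref{lem:growth}(ii) for both inputs. On $\Omega$ we have $N_\ell\leq C\theta^{L-\ell}$
and $\tilde N_\ell\leq Cn^{1/4}\theta^{L-\ell}$. For the pair $(x,y)$,
Lemmas \ref{lem:forward} and \ref{lem:step} give
$\|B_\ell-\dot c_\ell B_{\ell+1}\|_\Omega\leq Cn^{-1/2}\theta^{2(L-\ell)}$. Since $B_L=1$ and
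$|\dot c_\ell|\leq r\leq\theta^2$,
\[
\Big\|B_\ell-\prod_{j=\ell}^{L-1}\dot c_j\Big\|_\Omega\leq Cn^{-1/2}(L-\ell)\theta^{2(L-\ell)} .
\]
Also $\|(Q_\ell-c_\ell)B_\ell\|_\Omega\leq Cn^{-1/2}\theta^{2(L-\ell)}$. Summing over $\ell$
gives $\|\Theta_n^{(L)}-\Theta_\infty^{(L)}\|_\Omega\leq Cn^{-1/2}$. The same argument applies
on the diagonal, with $1$ and $r$ in place of $c_\ell$ and $\dot c_\ell$. Normalization is a
Lipschitz map on the positive semidefinite $2\times2$ matrices with diagonal entries at least
$\beta^2$. This proves Theorem \ref{thm:uniform} for $r<1$.

\subsection{The chaotic regime}

Since $F'(1)>1=F(1)$ and the coefficients of $F$ are nonnegative, $F$ is not affine. Hence
$\tau=\max(1,F'(\bar c))/r<1$, and $|\dot c_\ell|\leq\tau r$ for all $\ell$. Choose
$\varepsilon,\theta_0,\theta$ with
\[
1\leq\sqrt{\tau r}<\sqrt{\tau r}+C_0\varepsilon<\theta_0<\theta<\sqrt r .
\]
Let $k=\lceil\log^2n\rceil$, $L_1=\min(L,k)$ and $L_2=\min(L,2k)$. Let $\Omega$ be the event on
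which the following hold for $x$, and also with the inputs exchanged:
\begin{itemize}
\item $N_\ell\leq\theta^{1-\ell}N_1$ for all $\ell\leq L$;
\item $|\hat c_\ell-c_\ell|\leq n^{-1/4}$ for $\ell\leq L_2$;
\item for $\ell<L_2$, the error terms in Lemma \ref{lem:coef} are at most $n^{-1/4}$ in absolute
value, and $|\zeta_\ell|\leq n^{1/8}$;
\item $|m_L|\leq n^{1/8}$ and $\|G_{L_2}\|\leq n$.
\end{itemize}
Lemmas \ref{lem:forward}, \ref{lem:coef} and \ref{lem:growth}, with Markov's inequality for
$p=16$, give $\PP(\Omega^c)\leq C/n$.

\paragraph{Step 1: forgetting the deep layers.} The function $F$ is holomorphic on the unit disc
and maps it to itself. The Schwarz--Pick lemma gives
$|\dot c_\ell|(1-c_\ell^2)\leq1-c_{\ell+1}^2$. By \eqref{eq:T22}, on $\Omega$ and for $\ell<L_2$,
\[
|T_{22}|\leq|\dot c_\ell|\sqrt{\frac{1-c_\ell^2}{1-c_{\ell+1}^2}}+Cn^{-1/4}
\leq\sqrt{|\dot c_\ell|}+Cn^{-1/4}\leq\sqrt{\tau r}+Cn^{-1/4}.
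\]
As $|\chi|<1$, \eqref{eq:norm} gives $\|T_\ell\|_*\leq\theta_0$, whereas $S_\ell\geq\theta$. By
\eqref{eq:rec} and \eqref{eq:N}, the ratio $\mu_\ell=|m_\ell|_*/N_\ell$ satisfies
\[
\mu_\ell\leq\frac{\theta_0}{\theta}\mu_{\ell+1}+Cn^{1/8}\qquad(\ell<L_2).
\]
If $L_2=L$, then $\mu_{L_2}\leq Cn^{1/8}$. Otherwise $L_2=2k$, and
$\mu_{L_2}\leq C\|G_{L_2}\|\leq Cn$ whatever the vector $\delta_{L_2}$ is. Since
$(\theta_0/\theta)^kn\leq1$, in both cases $\mu_\ell\leq Cn^{1/8}$ for all $\ell\leq L_1$.

Put $\rho_\ell=N_\ell/N_{\ell+1}$. On $\Omega$ and for $\ell<L_1$, we have $\rho_\ell\geq\theta$,
and Lemma \ref{lem:step} becomes
\begin{equation}\label{eq:omega}
\rho_\ell(z)\rho_\ell(z')\omega_\ell(z,z')=\dot Q_\ell(z,z')\omega_{\ell+1}(z,z')+\eta_\ell(z,z')+O(Y_\ell n^{-3/4}).
\end{equation}
Taking $z=z'$ gives $\|\rho_\ell(z)^2-r\|_\Omega\leq Cn^{-1/2}$. The same bound follows for
$\rho_\ell(x)\rho_\ell(y)-r$ and for $\rho_\ell(z)^{-1}-r^{-1/2}$.

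\paragraph{Step 2: the weights of the layers.} Define $a(z),\bar a\in\R^L$ by
$a_\ell(z)=\sqrt{q_\ell(z)}N_\ell(z)/N_1(z)$ and $\bar a_\ell=r^{(1-\ell)/2}$. Their first
coordinates equal $1$. We now write $\omega_\ell,\eta_\ell,\dot Q_\ell$ for the values at $(x,y)$,
and set
\[
\pi_\ell=\hat c_\ell\frac{a_\ell(x)a_\ell(y)}{|a(x)||a(y)|},\qquad
\bar\pi_\ell=c_\ell\frac{\bar a_\ell^2}{|\bar a|^2},\qquad
\bar\omega_\ell=\prod_{j=\ell}^{L-1}\frac{\dot c_j}{r}.
\]
Then $\vartheta_n^{(L)}=\sum_\ell\pi_\ell\omega_\ell$ and
$\vartheta_\infty^{(L)}=\sum_\ell\bar\pi_\ell\bar\omega_\ell$.

For $\ell\leq L_1$, we compare the product $N_\ell/N_1=\prod_{j<\ell}\rho_j^{-1}$ with $\bar a_\ell$
factor by factor and get $\|N_\ell/N_1-\bar a_\ell\|_\Omega\leq C\ell\theta^{-\ell}n^{-1/2}$. For
$\ell>k$, both $N_\ell/N_1$ and $\bar a_\ell$ are at most
$\theta^{1-\ell}\leq C\theta^{-\ell/2}n^{-1/2}$ on $\Omega$. With the bound on $\Delta_\ell$, this
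shows that $\|a_\ell(z)-\bar a_\ell\|_\Omega\leq C\theta^{-\ell/2}n^{-1/2}$ for all $\ell\leq L$.
Since $|a|,|\bar a|\geq1$, we have
$\big|a_\ell/|a|-\bar a_\ell/|\bar a|\big|\leq|a_\ell-\bar a_\ell|+\bar a_\ell|a-\bar a|$. Using also
$\bar a_\ell^2\|\hat c_\ell-c_\ell\|_2\leq C\ell r^{-\ell}n^{-1/2}$, we obtain
\begin{equation}\label{eq:pi}
\|\pi_\ell-\bar\pi_\ell\|_\Omega\leq C\theta^{-\ell/2}n^{-1/2}\qquad(\ell\leq L).
\end{equation}

\paragraph{Step 3: the angles.} For $j<L$ let $\epsilon_j=\omega_j-(\dot c_j/r)\omega_{j+1}$, so that
$|\epsilon_j|\leq2$. For $j<L_1$, \eqref{eq:omega} gives on $\Omega$
\begin{equation}\label{eq:eps}
r\epsilon_j=\eta_j+\big(r-\rho_j(x)\rho_j(y)\big)\omega_j+(\dot Q_j-\dot c_j)\omega_{j+1}+O(Y_jn^{-3/4}),
\end{equation}
and hence $\|\epsilon_j\|_\Omega\leq Cjn^{-1/2}$. Since $\omega_L=1$, we have
$\omega_\ell-\bar\omega_\ell=\sum_{j=\ell}^{L-1}\epsilon_j\prod_{i=\ell}^{j-1}(\dot c_i/r)$.
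Exchanging the order of summation yields the identity
\begin{equation}\label{eq:main}
\vartheta_n^{(L)}-\vartheta_\infty^{(L)}=\sum_{\ell=1}^L(\pi_\ell-\bar\pi_\ell)\omega_\ell
+\frac{1}{|\bar a|^2}\sum_{j=1}^{L-1}r^{1-j}\Theta_\infty^{(j)}(x,y)\,\epsilon_j .
\end{equation}
Here $r^{1-j}|\Theta_\infty^{(j)}(x,y)|\leq j\tau^{j-1}$. The terms $j\geq k$ of the second sum
contribute at most $Ck\tau^k=o(n^{-1/2})$. Each of its other terms has norm at most
$Cj^2\tau^jn^{-1/2}$. Together with \eqref{eq:pi}, this proves Theorem \ref{thm:uniform} for $r>1$.
\qed

\subsection{The central limit theorem}

Let $\min(n,L)\to\infty$ and multiply \eqref{eq:main} by $\sqrt n$. By the bounds above, the terms of
index greater than $J$ have total norm at most $C\sum_{j>J}(\theta^{-j/2}+j^2\tau^j)+o(1)$. It is
therefore enough to find the joint limit of finitely many terms.

For fixed $\ell$ and $J$, and $L$ large, we have
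$|\omega_\ell|\leq\tau^J+\sum_{j=\ell}^{\ell+J-1}|\epsilon_j|$. So $\omega_\ell\to0$ in probability. By
\eqref{eq:pi}, each term of the first sum tends to $0$ in probability. By \eqref{eq:eps}, so does
$\sqrt n(r\epsilon_j-\eta_j)$.

Given $\cG_{j+1}$, the variable $\sqrt n\,\eta_j$ is a normalized sum of independent centered variables
with bounded third moments. Its conditional variance is
\[
(1+\omega_{j+1}^2)\frac{\gamma^4}{n}\sum_{i=1}^n\dot\sigma(h_{j,i}(x))^2\dot\sigma(h_{j,i}(y))^2
\longrightarrow\gamma^4R_{\dot\sigma^2}(c_j)\quad\text{in probability.}
\]
By Lyapunov's theorem, its conditional characteristic function converges in probability to that of
$\mathcal N(0,\gamma^4R_{\dot\sigma^2}(c_j))$. The $\eta_i$ with $i>j$ are $\cG_{j+1}$-measurable.
Conditioning successively on $\cG_2,\cG_3,\dots$ therefore shows that $(\sqrt n\,\eta_j)_{j\leq J}$
converges to a vector of independent Gaussians. As $|\bar a|^2\to r/(r-1)$, the coefficient of
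$\sqrt n\,\eta_j$ tends to $(r-1)r^{-j-1}\Theta_\infty^{(j)}(x,y)$. This gives the limit
$\mathcal N(0,s^2)$.

The series defining $s^2$ converges because its terms are $O(j^2\tau^{2j})$. It is positive: we have
$R_{\dot\sigma^2}>0$, and either $\Theta_\infty^{(1)}(x,y)=c_1\neq0$, or $c_1=0$ and
$\Theta_\infty^{(2)}(x,y)=F(0)>0$.

Finally, $r_n>1$ for large $n$ by Proposition \ref{prop:rn}. By Theorem \ref{thm:fixed} we can choose
$L=L(n)\geq n$ such that $\PP\big(\big||\vartheta_n^{(L)}|-\vartheta_n^*\big|>1/n\big)\leq1/n$. Since
$|\vartheta_\infty^{(L)}|\leq L\tau^{L-1}=o(n^{-1/2})$, we get
$\sqrt n\,\vartheta_n^*\Longrightarrow s|Z|$. \qed

\section{The Edge of Chaos}

We prove Proposition \ref{prop:edge}. We first recall the infinite-width asymptotics, known from
\cite{hayou,xiao}. Since $F(0)>0$ and $F(1)=F'(1)=1$, the function $F$ is not affine. Thus
$0<F''(1)<\infty$, $|F'|<1$ on $(-1,1)$, and $c_\ell\uparrow1$. Taylor's formula gives
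$(1-c_{\ell+1})^{-1}-(1-c_\ell)^{-1}\to F''(1)/2$, whence $1-\dot c_\ell\sim2/\ell$. It follows that
$\bar\omega_\ell=\prod_{j=\ell}^{L-1}\dot c_j\to t^2$ when $L\to\infty$ and $\ell/L\to t>0$, and that
$\vartheta_\infty^{(L)}(x,y)\to1/3$.

Now fix $L$ and let $n\to\infty$. By \eqref{eq:rec}, \eqref{eq:N} and Lemma \ref{lem:coef}, the variables
$\tilde N_\ell(z)$ are tight. Lemmas \ref{lem:forward} and \ref{lem:step} then show that $N_\ell(z)\to1$
and $\omega_\ell(x,y)\to\bar\omega_\ell$ in probability, and that
$B_\ell=\dot Q_\ell B_{\ell+1}+\eta_\ell+o_{\PP}(n^{-1/2})$. Unrolling this recursion,
\[
\Theta_n^{(L)}(z,z')=\sum_{\ell=1}^LQ_\ell(z,z')\prod_{j=\ell}^{L-1}\dot Q_j(z,z')
+\sum_{j=1}^{L-1}\Theta_\infty^{(j)}(z,z')\eta_j(z,z')+o_{\PP}(n^{-1/2}).
\]
The first sum is $\cF$-measurable and equals $\Theta_\infty^{(L)}(z,z')+O_{\PP}(n^{-1/2})$. We linearize
the normalization, using $\Theta_\infty^{(j)}(z,z)=j$, and get
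\[
\sqrt n\big(\vartheta_n^{(L)}-\vartheta_\infty^{(L)}\big)=H+\sum_{j=1}^{L-1}X_j+o_{\PP}(1),\qquad
X_j=\frac{j\sqrt n}{L}\Big(\vartheta_\infty^{(j)}\eta_j(x,y)-\vartheta_\infty^{(L)}\frac{\eta_j(x,x)+\eta_j(y,y)}{2}\Big),
\]
where $H$ is tight and $\cF$-measurable.

Along any subsequence on which $H$ converges in law, the successive conditioning used for
Theorem \ref{thm:clt} shows that the $X_j$ converge to centered Gaussians, independent of each other and
of the limit of $H$. Their variances are
\[
s_{j,L}^2=\frac{\gamma^4j^2}{L^2}\,\E\operatorname{Var}\Big(\vartheta_\infty^{(j)}\dot\sigma(U)\dot\sigma(U')\xi\xi'
-\vartheta_\infty^{(L)}\frac{\dot\sigma(U)^2\xi^2+\dot\sigma(U')^2\xi'^2}{2}\ \Big|\ U,U'\Big),
\]
where $(U,U')$ and $(\xi,\xi')$ are independent pairs of standard Gaussians with correlations $c_j$ and
$\bar\omega_{j+1}$. By Fatou's lemma,
$\liminf_nn\|\vartheta_n^{(L)}-\vartheta_\infty^{(L)}\|_2^2\geq\sum_{j<L}s_{j,L}^2$.

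When $L\to\infty$ and $j/L\to t\in(0,1)$,
\[
s_{j,L}^2\longrightarrow\gamma^4t^2\,\E[\dot\sigma(Z)^4]\operatorname{Var}\Big(\frac{2(1-t^2)Z^2}{6}\Big)
=\frac29\gamma^4\E[\dot\sigma(Z)^4]\,t^2(1-t^2)^2>0 .
\]
A second application of Fatou's lemma gives $\liminf_LL^{-1}\sum_{j<L}s_{j,L}^2>0$. \qed

\end{document}
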